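\documentclass[onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}

\newcommand{\dH}{\mathrm{d}_\mathrm{H}}
\newcommand{\code}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ceil}[1]{\lceil #1\rceil}

\begin{document}

\title{A Short Proof of the List-Decoding Bound for\\ Locally Repairable Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a $q$-ary locally repairable code (LRC) of length $n$ and distance $d$ with $\mu$ disjoint repair sets of equal size, whose local codes have distance $\varrho$ and Johnson radius $\tau_{J,l}$. For $\mu\varrho>d$, Holzbaur, Puchinger, and Wachter-Zeh bounded its list size at the radius $\frac{d}{\varrho}\tau_{J,l}$, which lies beyond the Johnson radius of the code. This work gives a short, self-contained proof of their theorem with the same alphabet-dependent radius and the same list size. The proof consists of one double count and a rescaling of the Johnson bound. Under the same assumptions, a variation of the argument bounds the list size by $4^{\mu}qn^5$, so that the exponent of $n$ does not depend on the number of repair sets.
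\end{abstract}

\section{Introduction}

Distributed storage systems have to replace failed nodes frequently, and each replacement should involve only a few of the surviving nodes. \emph{Locally repairable codes} (LRCs) \cite{Gopalan2012,Kamath2014,Tamo2014} meet this demand by dividing the positions into repair sets, each protected by a local code. Although this structure is designed for erasures, it also restricts how many codewords can lie near a word corrupted by \emph{errors}.

For an arbitrary code, the number of such codewords is controlled up to the Johnson radius \cite{Johnson1962,Bassalygo1965}. Codes built from smaller codes can do better. Gopalan, Guruswami, and Raghavendra \cite{GGR} showed that tensor powers retain the ratio of list-decoding radius to distance, and they bounded list sizes of interleaved codes by a recursion over the constituent codewords. For LRCs, shortening in repair sets was used in \cite{CM} to bound the size of the code. Holzbaur and Wachter-Zeh \cite{HW} combined shortening with local list decoding to exceed the alphabet-independent Johnson radius. The general result is the main list-decoding theorem of Holzbaur, Puchinger, and Wachter-Zeh \cite[Theorem~4]{HPW}.\footnote{Statement numbers refer to the arXiv version of \cite{HPW}. Its results on probabilistic and interleaved decoding are not considered here.} For an LRC of distance $d$ with $\mu$ disjoint repair sets of equal size and local distance $\varrho>d/\mu$, it bounds the list size at $d/\varrho$ times the $q$-ary Johnson radius of the local codes.

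The two derivations known to us, those of \cite{HW} and \cite{HPW}, treat the radius as an unknown. The radius determines how far the code can be shortened, and the shortened length in turn determines the radius. In \cite{HPW}, this approach takes
\begin{itemize}
\item a lemma on the number of locally decodable repair sets,
\item a monotonicity lemma for the Johnson radius, proved in an appendix by two differentiations,
\item a separate case for very short codes, and
\item the solution of an implicit equation, followed by the elimination of its radicals,
\end{itemize}
after which the list is counted.

\textbf{Our Contribution:}
We prove \cite[Theorem~4]{HPW} in full, without calculus and without solving for the radius. We keep the idea of \cite{HW,HPW} to shorten in repair sets with few errors, but remove only one set at a time. The list size then follows from a single inequality, modeled on Johnson's recursion for constant-weight codes \cite{Johnson1962}. The radius needs no computation. The Johnson bound remains true when the length is replaced by any larger \emph{real} number, and multiplying the local length and distance by $d/\varrho$ multiplies the local Johnson radius by $d/\varrho$. We include the classical proof of the Johnson bound, so no external result is used.

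Removing one set at a time also allows us to choose the set with the fewest errors \emph{on average over the list}. This eliminates the local list sizes from the bound. Whenever $\mu\varrho>d$ and the local Johnson radius is defined, the list size at the same radius is at most $4^\mu qn^5$, which is polynomial in $n$ and $q$ for $\mu=O(\log n)$. In \cite{HPW}, polynomial list size is shown for constant $\mu$, and improving the worst-case bound is posed as a problem \cite[Remark~6]{HPW}.

\textbf{Structure of the Paper:}
Section~\ref{sec:prelim} fixes the terminology. Section~\ref{subsec:main} contains the complete proof of the theorem, and Section~\ref{subsec:improved} contains the additional bound on the list size. Section~\ref{sec:conclusion} concludes the paper.

\section{Preliminaries}\label{sec:prelim}

A $q$-ary code of length $n$ is a subset of $\mathbb{F}_q^n$, not necessarily linear. We say that it has distance $d$ if $\dH(c,c')\geq d$ for all distinct codewords $c,c'$, where $\dH$ is the Hamming distance. The restriction of a word $c$ to a set of positions $\cR$ is written $c|_{\cR}$, and likewise for codes.

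\subsection{Locally Repairable Codes}

As in \cite{HPW}, the repair sets are disjoint and of equal size.

\begin{definition}
A code $\code$ of length $n=\mu n_l$ is an LRC with $\mu$ repair sets of size $n_l$ and local distance $\varrho$ if its positions are partitioned into sets $\cR_1,\dots,\cR_\mu$ of size $n_l$ such that every local code $\code|_{\cR_i}$ has distance $\varrho$.
\end{definition}

The distances $d$ and $\varrho$ of an LRC are positive integers. An $[n,k,r,\varrho]_q$ LRC in the notation of \cite{HPW} is such a code; the parameters $k$ and $r$ will not be needed.

\subsection{List Size and Johnson Radius}

A code is $(\tau,L)$-list-decodable if, for every word $w$, at most $L$ codewords $c$ satisfy $\dH(c,w)<\tau$. Thus the radius $\tau$ corresponds to $t=\ceil{\tau-1}$ errors, as in \cite[Eq.~(5)]{HPW}. Let $L_{(n,d,\tau)}$ be the smallest $L$ such that all $q$-ary codes of length $n$ and distance $d$ are $(\tau,L)$-list-decodable.

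Let $\theta=1-\frac1q$. All statements and proofs below also hold with $\theta=1$, which gives their alphabet-independent versions. For real numbers $N,D$ with $0<D\leq\theta N$, the \emph{Johnson radius}
\begin{equation*}
\tau_J(N,D)=\theta N\left(1-\sqrt{1-\frac{D}{\theta N}}\right)
\end{equation*}
is the smaller root of the quadratic
\begin{equation*}
P_{N,D}(u)=1-\frac{2u}{D}+\frac{u^2}{\theta ND}\ .
\end{equation*}
Hence $P_{N,D}$ is positive and decreasing for $0\leq u<\tau_J(N,D)$. The definition shows that
\begin{equation}\label{eq:scaling}
\tau_J(\lambda N,\lambda D)=\lambda\,\tau_J(N,D)\qquad\text{for all real }\lambda>0 \ .
\end{equation}

\section{List Decoding of Locally Repairable Codes}

\subsection{Proof of the Decoding Radius and List Size}\label{subsec:main}

We begin with the Johnson bound \cite{Johnson1962,Bassalygo1965}, written for random codewords. The proof is the classical one, and it is known to depend only on averages, see \cite{CGV} and \cite[Appendix~A.1]{RW}. Note that $N$ is only an upper bound on the length and need not be an integer.

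\begin{lemma}[Johnson Bound]\label{lem:johnson}
Let $0<D\leq\theta N$ and $0\leq u<\tau_J(N,D)$. Consider a $q$-ary code of length at most $N$ and distance $D$, and a word $w$. If $X,Y$ are independent, identically distributed random codewords with $\mathbb{E}\,\dH(X,w)\leq u$, then
\begin{equation*}
\Pr\{X=Y\}\geq P_{N,D}(u)\ .
\end{equation*}
In particular, at most $1/P_{N,D}(u)$ codewords $c$ satisfy $\dH(c,w)\leq u$.
\end{lemma}

\begin{IEEEproof}
Let $p_i=\Pr\{X_i\neq w_i\}$ and $e=\sum_i p_i\leq u$. The Cauchy--Schwarz inequality gives $\sum_i p_i^2\geq e^2/N$ and, applied to the $q-1$ symbols other than $w_i$,
\begin{equation*}
\Pr\{X_i\neq Y_i\}\leq 1-(1-p_i)^2-\frac{p_i^2}{q-1}\leq 2p_i-\frac{p_i^2}{\theta}\ .
\end{equation*}
Summing over the positions, we get
\begin{equation*}
D\Pr\{X\neq Y\}\leq\mathbb{E}\,\dH(X,Y)\leq 2e-\frac{e^2}{\theta N}\ ,
\end{equation*}
i.e., $\Pr\{X=Y\}\geq P_{N,D}(e)\geq P_{N,D}(u)$. For the last claim, let $X$ be uniform on the codewords in question.
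\end{IEEEproof}

The following is the theorem of \cite{HPW}.\footnote{In \cite{HPW}, $\sigma$ is introduced implicitly as $\max\{0,\mu-\tau_g/\tau_{J,l}\}$. The explicit value used here appears in the proof of \cite[Corollary~10]{HPW}.} Its two side conditions only say that the Johnson radius occurring in the respective case is a real number.

\begin{theorem}[List Decoding of LRCs {\cite[Theorem~4]{HPW}}]\label{thm:main}
Let $\code$ be a $q$-ary LRC of length $n$ and distance $d$ with $\mu$ repair sets of size $n_l$ and local distance $\varrho$. Let $\lambda=d/\varrho$ and $\sigma=\max\{0,\mu-\lambda\}$. Assume $\varrho\leq\theta n_l$ if $\sigma>0$, and $d\leq\theta n$ if $\sigma=0$. With $\tau_{J,l}=\tau_J(n_l,\varrho)$, define
\begin{equation*}
\tau_g=\begin{cases}
\frac{d}{\varrho}\,\tau_{J,l}\,, &\text{if }\sigma>0,\\
\tau_J(n,d)\,, &\text{if }\sigma=0.
\end{cases}
\end{equation*}
Then $\code$ is $(\tau_g,L_g)$-list-decodable with
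\begin{equation}\label{eq:listsize}
L_g\leq\binom{\mu}{\ceil{\sigma}}\,L_{(n_l,\varrho,\tau_{J,l})}^{\ceil{\sigma}}\,L_{(n-\ceil{\sigma}n_l,\,d,\,\tau_g)}\ .
\end{equation}
For $\sigma>0$, both list sizes on the right are covered by the Johnson bound: with $t_l=\ceil{\tau_{J,l}-1}$ and $t_g=\ceil{\tau_g-1}$,
\begin{equation}\label{eq:factors}
L_{(n_l,\varrho,\tau_{J,l})}\leq\frac{1}{P_{n_l,\varrho}(t_l)}
\qquad\text{and}\qquad
L_{(n-\ceil{\sigma}n_l,\,d,\,\tau_g)}\leq\frac{1}{P_{\lambda n_l,d}(t_g)}\ .
\end{equation}
\end{theorem}

\begin{IEEEproof}
For $\sigma=0$, \eqref{eq:listsize} reads $L_g\leq L_{(n,d,\tau_g)}$ and holds by definition. Let $\sigma>0$ and $m=\lfloor\lambda\rfloor=\mu-\ceil{\sigma}$.

Let $A_j$ be the largest cardinality of an LRC $\cS$ with $j$ repair sets of size $n_l$, local distance $\varrho$, and distance $d$, all of whose words are at distance less than $\tau_g$ from a common word $w$. We may take $L_g=A_\mu$, and we have $A_m\leq L_{(mn_l,d,\tau_g)}$. For any such $\cS$,
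\begin{equation}\label{eq:shorten}
\text{at most $A_{j-1}$ words of $\cS$ take a given value on a given repair set,}
\end{equation}
since deleting that set preserves their mutual distances and does not increase their distances to $w$.

For $j>m$, take $\cS$ with $|\cS|=A_j$ and count the pairs $(c,i)$ with $c\in\cS$ and $\dH(c|_{\cR_i},w|_{\cR_i})<\tau_{J,l}$. As $\tau_g<(m+1)\tau_{J,l}$, each $c$ occurs in at least $j-m$ pairs. On the other hand, there are $j$ choices for $i$, then at most $L_{(n_l,\varrho,\tau_{J,l})}$ for $c|_{\cR_i}$, and then at most $A_{j-1}$ for $c$. Hence
\begin{equation}\label{eq:recursion}
A_j\leq\frac{j}{j-m}\,L_{(n_l,\varrho,\tau_{J,l})}\,A_{j-1}\ .
\end{equation}
Applying this for $j=\mu,\dots,m+1$ gives \eqref{eq:listsize}.

Finally, $mn_l\leq\lambda n_l$, and $\tau_g=\tau_J(\lambda n_l,d)$ by \eqref{eq:scaling}. So \eqref{eq:factors} is Lemma~\ref{lem:johnson} for $(N,D)=(n_l,\varrho)$ and $(N,D)=(\lambda n_l,d)$.
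\end{IEEEproof}

\begin{remark}\label{rem:poly}
The bounds \eqref{eq:factors} are polynomial. Indeed,
\begin{equation*}
P_{\lambda n_l,d}(t_g)=1-\frac{2t_g}{d}+\frac{\varrho\, t_g^2}{\theta n_ld^2}
\end{equation*}
is a positive integer multiple of $1/((q-1)n_ld^2)$, and $P_{n_l,\varrho}(t_l)$ is a positive integer multiple of $1/((q-1)n_l\varrho)$. Since $d<\mu\varrho\leq n$, both bounds are at most $qn^3$. For $\theta=1$, the factor $q$ can be dropped.
\end{remark}

\begin{remark}
For $u>0$, the value $P_{N,d}(u)$ is strictly decreasing in $N$. If $\sigma>0$, then $n>\lambda n_l$, so $P_{n,d}(\tau_g)<0$ and $\tau_g$ exceeds the Johnson radius $\tau_J(n,d)$ of the code. In the same way, $\tau_g\leq\tau_J(mn_l,d)$ whenever the latter is defined, and Lemma~\ref{lem:johnson} can then also be used with the actual length $N=mn_l$. That radius is not always defined, e.g., for $q=2$, $n_l=7$, $\varrho=3$, and $d=8$. Working with the length $\lambda n_l$ covers such parameters without a separate argument.
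\end{remark}

\begin{remark}
For linear $\code$, the bound \eqref{eq:listsize} remains valid if $L_{(n,d,\tau)}$ is defined by linear codes only. In the proof, restrict $\cS$ to subsets of linear LRCs with the given parameters. The codewords with a prescribed value on a repair set form a coset of a linear code, if there are any, so \eqref{eq:shorten} holds after a translation.
\end{remark}

\subsection{A Bound Without Local List Sizes}\label{subsec:improved}

The recursion \eqref{eq:recursion} pays for a full local list in every step. If we apply Lemma~\ref{lem:johnson} directly to a random word of the list, the cost of a step can be bounded in terms of $j$ and $d/\varrho$ alone.

\begin{theorem}\label{thm:improved}
In the setting of Theorem~\ref{thm:main}, let $\sigma>0$ and $m=\lfloor\lambda\rfloor$. Then $\code$ is $(\tau_g,L_g)$-list-decodable with
\begin{equation}\label{eq:improved}
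L_g\leq L_{(mn_l,d,\tau_g)}\prod_{j=m+1}^{\mu}\frac{1}{P_{n_l,\varrho}(t_g/j)}
\leq L_{(mn_l,d,\tau_g)}\prod_{j=m+1}^{\mu}\left(\frac{j}{j-\lambda}\right)^{2} .
\end{equation}
\end{theorem}

\begin{IEEEproof}
For $j>m$, take $\cS$ and $w$ as in the proof of Theorem~\ref{thm:main}, with $|\cS|=A_j$. Let $X,Y$ be independent and uniform on $\cS$. As $\dH(X,w)\leq t_g$, one of the $j$ repair sets, say $\cR$, satisfies
\begin{equation*}
\mathbb{E}\,\dH(X|_{\cR},w|_{\cR})\leq\frac{t_g}{j}<\frac{\lambda}{j}\,\tau_{J,l}<\tau_{J,l}\ .
\end{equation*}
Lemma~\ref{lem:johnson} for the local code on $\cR$, together with \eqref{eq:shorten}, yields
\begin{equation*}
P_{n_l,\varrho}(t_g/j)\leq\Pr\{X|_{\cR}=Y|_{\cR}\}\leq\frac{A_{j-1}}{A_j}\ .
\end{equation*}
Multiplying over $j$ gives the first inequality. For the second, let $\kappa\in(0,1]$ be the ratio of the smaller to the larger root of $P_{n_l,\varrho}$. For $0\leq x\leq1$ we have
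\begin{equation}\label{eq:roots}
(1-x)^2\leq P_{n_l,\varrho}(x\tau_{J,l})=(1-x)(1-\kappa x)\leq 1-x\ .
\end{equation}
With $x=t_g/(j\tau_{J,l})<\lambda/j$, this shows $P_{n_l,\varrho}(t_g/j)\geq(1-\lambda/j)^2$.
\end{IEEEproof}

\begin{corollary}\label{cor:poly}
In the setting of Theorem~\ref{thm:main} with $\sigma>0$, the code $\code$ is $(\tau_g,4^\mu qn^5)$-list-decodable. For $\theta=1$, the factor $q$ can be dropped.
\end{corollary}

\begin{IEEEproof}
Since $(m+1)\varrho-d$ is a positive integer, $\frac{m+1}{m+1-\lambda}\leq(m+1)\varrho\leq n$. Further,
\begin{equation*}
\prod_{j=m+2}^{\mu}\frac{j}{j-\lambda}\leq\prod_{j=m+2}^{\mu}\frac{j}{j-m-1}=\binom{\mu}{m+1}\leq2^\mu .
\end{equation*}
The last product in \eqref{eq:improved} is therefore at most $4^\mu n^2$, and Remark~\ref{rem:poly} bounds the remaining factor.
\end{IEEEproof}

To compare the two bounds, let $n$ grow while $\mu$, $d/\varrho$, and $\varrho/n_l$ stay fixed, which is the asymptotic regime of \cite{HPW}. By \eqref{eq:roots}, the Johnson estimate $1/P_{n_l,\varrho}(t_l)$ of the local list size is at least $\tau_{J,l}$. Inserting it into \eqref{eq:listsize} thus contributes a factor of order at least $n^{\ceil{\sigma}}$, whereas the products in \eqref{eq:improved} remain bounded. However, \eqref{eq:listsize} can make use of a true local list size below the Johnson estimate, so we do not claim that \eqref{eq:improved} is smaller for all parameters.

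\begin{example}
Take the $[500,99,33,68]$ LRC considered in \cite{HPW}, with $n_l=100$, $d=268$, and $\theta=1$. Here $\mu=5$, $m=3$, $t_l=43$, and $t_g=171$. Lemma~\ref{lem:johnson} gives $L_{(100,68,\tau_{J,l})}\leq138$ and $L_{(300,268,\tau_g)}\leq11$, so \eqref{eq:listsize} yields $L_g\leq10\cdot138^2\cdot11\approx2.1\cdot10^6$. The first product in \eqref{eq:improved} is smaller than $528$, which yields $L_g<5808$.
\end{example}

\begin{remark}\label{rem:lower}
For $\theta=1$, a factor exponential in $\mu$ cannot be avoided. Let $\mu=2k\geq4$ and repeat each symbol of a $[\mu,k]$ Reed--Solomon code $n_l$ times. This LRC has $\varrho=\tau_{J,l}=n_l$, $\sigma=k-1$, and $\tau_g=d=(k+1)n_l$. Let $w$ be obtained in the same way from the evaluations of $x^k$. For each set $T$ of $k$ evaluation points, the polynomial $x^k-\prod_{a\in T}(x-a)$ has degree less than $k$ and agrees with $x^k$ exactly on $T$. Hence there are at least $\binom{2k}{k}$ codewords at distance $kn_l<\tau_g$ from $w$.
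\end{remark}

\section{Conclusion}\label{sec:conclusion}

We derived the list-decoding theorem of \cite{HPW} from the recursion \eqref{eq:recursion} and the scaling rule \eqref{eq:scaling}. Under the assumptions of that theorem with $\mu\varrho>d$, choosing the repair set by its average number of errors gave a list size polynomial in $n$ and $q$ for up to logarithmically many repair sets.

These statements concern the number of codewords in the list and do not by themselves reduce the running time of the decoder in \cite{HPW}. A decoder whose complexity matches Theorem~\ref{thm:improved}, and the best base of the exponential in Corollary~\ref{cor:poly}, are left for future work.

\end{document}
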